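# Uniform Weak Convergence and a Geometric Criterion for Norm Convergence of a Self-Adaptive Inertial Extragradient Method for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bantaojai et al. proved that a self-adaptive inertial extragradient method converges weakly for solvable pseudomonotone equilibrium problems in Hilbert space, under Lipschitz-type, weak upper semicontinuity and convexity conditions. We keep the method and the hypotheses and strengthen the conclusion. The weak convergence is uniform on bounded subsets of the solution set $S$, and uniform over all linear isometric symmetries of the problem. In the seminorm induced by a bounded part of $S$, the iterates make at most $\exp(M/\alpha)$ jumps larger than $\alpha$, where $M$ is explicit and dimension-free. This exponential order is attained. The iterates converge in norm whenever the algebraic affine hull of $S$ has finite codimension in that of the feasible set $\mathcal C$, with no interior point or compactness required. We also characterize the pairs $(\mathcal C,S)$ for which every admissible bifunction gives norm convergence. If $S$ meets the interior of $\mathcal C$, finite codimension is both necessary and sufficient for this.

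**Keywords:** pseudomonotone bifunction; equilibrium problem; extragradient method; Fejér monotonicity; norm convergence; fluctuation bound

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subset\mathcal H$ is nonempty, closed and convex, and $f:\mathcal H\times\mathcal H\to\mathbb R$ is a bifunction. We call $f$

1. *pseudomonotone* on $\mathcal C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in\mathcal C$;
2. *of Lipschitz type* if there are $c_1,c_2>0$ such that
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in\mathcal H.$$

The equilibrium problem [2] asks for
$$u^*\in\mathcal C\quad\text{such that}\quad f(u^*,y)\ge0,\quad\forall y\in\mathcal C.$$
Its solution set is written $S=EP(f,\mathcal C)$.

Tran et al. [4] adapted the extragradient method of Korpelevich [3] to this problem. Hieu et al. [6] removed the need to know $c_1$ and $c_2$, and Vinh and Muu [7] added inertia. Bantaojai et al. [1] combined these features with the half-space step of Censor et al. [5]. Their main theorem states that, for some $u^*\in S$, the iterates satisfy
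$$u_n\rightharpoonup u^*,\qquad P_S(u_n)\to u^*.\tag{1}$$

Later papers vary the inertia, the stepsize rule and the assumptions on the operator; see, for example, [8–10]. Norm convergence is usually obtained by assuming strong pseudomonotonicity [8], or by adding an anchor or further projections to the iteration [11,12].

For the unaltered iteration, the closest results concern Fejér and quasi-Fejér sequences. These converge in norm if $S$ has an interior point [13,14]. The size of the affine hull of $S$ is used in [15] to obtain weak convergence, and quantitative results under compactness appear in [18]. Other sufficient conditions for norm convergence of contraction semigroups, including evenness of a potential, are given in [16,17]. The examples of Baillon [19], Güler [20] and Hundal [21] show that norm convergence can fail.

This article determines what can be added to (1) from knowledge of $\mathcal C$ and $S$. Under the hypotheses of [1], Theorem 1 shows that
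$$\sup_{p\in S,\ \|p\|\le R}|\langle u_n-u^*,p\rangle|\to0\quad\text{for all large }R.\tag{2}$$
It also gives a bound on the number of fluctuations, a version uniform over symmetries, and a norm convergence theorem that needs no interior point. Theorem 2 shows that no stronger mode of convergence follows from $\mathcal C$ and $S$ alone, which yields a necessary and sufficient geometric condition for norm convergence. Theorem 3 shows that the fluctuation bound has the right order. We know of no earlier version of these statements, even for the proximal point method.

Several ideas are borrowed. The fluctuation bound uses the Hilbert kernel argument familiar from triangular truncation [22]. The spiral in Theorem 2 follows the pattern of [19,21]. The realization of self-contracted curves as convex gradient trajectories is studied in [23]. Weak convergence that is uniform over a group comes from concentration compactness [24].

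Section 2 collects the tools. Section 3 states the algorithm and proves the main theorem, and Section 4 proves its sharpness. Sections 5 and 6 treat fixed point problems and variational inequalities. Section 7 gives examples.

## 2. Background

We write $B_R$ for the closed ball of radius $R$ about $0$, $P_S$ for the metric projection, $N_{\mathcal C}$ for the normal cone, and $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$. Standard facts of convex analysis can be found in [25]. **Linear spans and codimensions are algebraic; no closure is taken.**

**Definition 1.** Let $S\subset\mathcal H$ be nonempty, closed and convex. We write $x_n\xrightarrow{S}x$ if $x_n\rightharpoonup x$ and $\langle x_n-x,p\rangle\to0$ uniformly for $p$ in each bounded subset of $S$.

This relation is preserved when $S$ and the sequence are translated or dilated together. It is also preserved when a norm-null sequence is added to $\{x_n\}$.

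A nonempty bounded set $K$ defines the seminorm
$$|h|_K=\sup_{p,p'\in K}\langle h,p-p'\rangle.$$
A sequence $\{x_n\}$ *makes $N$ jumps larger than $\alpha$* in this seminorm if there are indices $n_1<m_1\le n_2<m_2\le\dots\le n_N<m_N$ with $|x_{m_k}-x_{n_k}|_K>\alpha$ for every $k$.

**Lemma 1** ([26]). *If $a_n,t_n\ge0$, $a_{n+1}\le a_n+t_n$ and $\sum t_n<\infty$, then $\{a_n\}$ converges.*

**Lemma 2.** *For every $N\ge1$, the operator $(X_k)_k\mapsto\big(\sum_{0<|l|\le N}X_{k+l}/l\big)_k$ has norm at most $9$ on $\ell^2(\mathbb Z;\mathcal H)$.*

**Proof.** This is classical. The Fourier multiplier has modulus $2\big|\sum_{l=1}^N\sin(l\theta)/l\big|$. For $0<\theta\le\pi$, the terms with $l\le1/\theta$ contribute at most $1$ to the sum. By Abel summation, the others contribute at most $\theta/\sin(\theta/2)\le\pi$. Since $2(1+\pi)<9$, Parseval's identity gives the claim. $\square$

The next lemma is the main tool. It applies to any bounded quasi-Fejér sequence.

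**Lemma 3.** *Let $\emptyset\ne K\subset B_R$ and $\{x_n\}\subset B_R$. Suppose that*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+t_n,\quad\forall p\in K,\ n\ge0,$$
*where $t_n\ge0$ and $\tau=\sum t_n<\infty$. If $\{x_n\}$ makes $N$ jumps larger than $\alpha>0$ in $|\cdot|_K$, then*
$$\alpha\log(N+1)\le24R^2+8\tau.$$
*In particular, $\{x_n\}$ is Cauchy in $|\cdot|_K$.*

**Proof.** Put
$$\beta_n=\frac12\Big(\sum_{i<n}t_i-\|x_n\|^2\Big),\qquad\psi_n(p)=\langle x_n,p\rangle+\beta_n.$$
Then $|\beta_n|\le(R^2+\tau)/2$, and the hypothesis says that $\psi_n(p)$ is nondecreasing in $n$ for each $p\in K$.

For the $k$th jump, choose $p_k,p_k'\in K$ with $\langle x_{m_k}-x_{n_k},p_k-p_k'\rangle>\alpha$. Since $\psi_{m_k}(p_k')\ge\psi_{n_k}(p_k')$, we get
$$\psi_{m_k}(p_k)-\psi_{n_k}(p_k)>\alpha.$$

Define $\iota(j)=n_1$ for $j\le0$, $\iota(j)=m_j$ for $1\le j\le N$, and $\iota(j)=m_N$ for $j>N$. For $1\le k\le N$ and $l\ge1$, we have $\iota(k+l)\ge m_k$ and $\iota(k-l)\le n_k$. Pairing $l$ with $-l$ and using monotonicity gives
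$$\sum_{k=1}^N\ \sum_{0<|l|\le N}\frac{\psi_{\iota(k+l)}(p_k)}{l}\ge N\alpha\sum_{l=1}^N\frac1l\ge N\alpha\log(N+1).\tag{3}$$

Only the $3N$ indices $j=k+l\in[1-N,2N]$ occur in (3). Apply Lemma 2 to $(x_{\iota(j)})_j$ and to the scalar sequence $(\beta_{\iota(j)})_j$, both set to zero outside this range. By the Cauchy–Schwarz inequality, the left side of (3) is at most
$$9\sqrt{3N}\,R\cdot\sqrt N\,R+9\sqrt{3N}\,\frac{R^2+\tau}{2}\cdot\sqrt N\le N(24R^2+8\tau).$$
This proves the bound. A sequence that is not Cauchy makes arbitrarily many jumps larger than some fixed $\alpha$, so the last assertion follows. $\square$

**Lemma 4.** *Let $S\subset\mathcal C$ be nonempty, closed and convex.*

*(i) Suppose that $\operatorname{span}(S-S)$ has finite codimension in $\operatorname{span}(\mathcal C-\mathcal C)$. If $x_n\in\mathcal C$ and $x_n\xrightarrow{S}x\in S$, then $\|x_n-x\|\to0$.*

*(ii) Suppose that $x\in S\cap\operatorname{int}\mathcal C$ and that $\operatorname{span}(S-S)$ has infinite codimension in $\mathcal H$. Then some sequence $\{x_n\}\subset\mathcal C$ satisfies $x_n\xrightarrow{S}x$ without converging in norm.*

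**Proof.** Translate so that $x=0$, and put $K=S\cap B_1$. By convexity, $\operatorname{span}(S-S)=\bigcup_{m\ge1}m(K-K)$.

(i) Choose a finite-dimensional subspace $V$ with $\mathcal C\subset\operatorname{span}(S-S)+V$. The set $W=K-K+(V\cap B_1)$ is convex, symmetric and weakly compact, and $\sup_{w\in W}\langle x_n,w\rangle\to0$.

Choose $R$ so that $D=\mathcal C\cap B_R$ contains $\{x_n\}$. The closed sets $mW$ cover the complete metric space $D$. By Baire's theorem, some $mW$ contains a relative neighborhood in $D$ of a point $a\in D$. Hence $(1-t)a+tD\subset mW$ for a small $t\in(0,1)$, and so $D\subset(2m/t)W$. Therefore
$$\|x_n\|^2\le\frac{2m}{t}\sup_{w\in W}\langle x_n,w\rangle\to0.$$

(ii) Let $V$ be finite-dimensional and $\delta>0$. We claim that some unit vector $e\perp V$ satisfies $\sup_{p\in K}|\langle e,p\rangle|\le\delta$. Otherwise, the support function of the weakly compact convex set $P_{V^\perp}(K-K)$ is at least $\delta$ on the unit sphere of $V^\perp$. By separation, this set contains $V^\perp\cap B_\delta$. Then $\operatorname{span}(S-S)+V=\mathcal H$, a contradiction.

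By induction, there is an orthonormal sequence $\{e_n\}$ with $\sup_{p\in K}|\langle e_n,p\rangle|\to0$. Since $S\cap B_R\subset RK$ for $R\ge1$, the sequence $x_n=re_n$ has the required properties for small $r>0$. $\square$

We use the same conditions on the bifunction as [1]:

- **(f1)** $f(x,x)=0$ for $x\in\mathcal C$, and $f$ is pseudomonotone on $\mathcal C$.
- **(f2)** $f$ is of Lipschitz type, with constants $c_1,c_2$.
- **(f3)** $\limsup_n f(z_n,y)\le f(z,y)$ whenever $y,z_n\in\mathcal C$ and $z_n\rightharpoonup z$.
- **(f4)** For each $x\in\mathcal H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal H$.

By (f4), each $f(x,\cdot)$ is lower semicontinuous, and hence continuous. It is standard that
$$S=\{p\in\mathcal C:f(y,p)\le0\ \ \forall y\in\mathcal C\}.\tag{4}$$
Indeed, (f1) gives one inclusion. For the other, take $p$ in the right side, $y\in\mathcal C$ and $y_t=p+t(y-p)$ with $0<t<1$. Convexity gives $0=f(y_t,y_t)\le tf(y_t,y)$, and (f3) applies as $t\downarrow0$. By (4), $S$ is closed and convex.

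## 3. Convergence Analysis of the Algorithm

We recall the method of [1], without its stopping test.

> **Algorithm 1** (Self-adaptive inertial subgradient extragradient method [1])
>
> **Initialization.** Take $u_{-1},u_0\in\mathcal C$, $\mu\in(0,1)$, $\lambda_0>0$, $\vartheta\in[0,1)$, and $\epsilon_n\ge0$ with $E:=\sum_n\epsilon_n<\infty$.
>
> **Step 1.** Pick $\vartheta_n\in[0,\vartheta]$ with $\vartheta_n\|u_n-u_{n-1}\|\le\epsilon_n$. Put $\eta_n=u_n+\vartheta_n(u_n-u_{n-1})$ and
> $$v_n=\arg\min_{y\in\mathcal C}\{\lambda_nf(\eta_n,y)+\tfrac12\|\eta_n-y\|^2\}.$$
>
> **Step 2.** Take $\omega_n\in\partial_2f(\eta_n,v_n)$ with $\eta_n-\lambda_n\omega_n-v_n\in N_{\mathcal C}(v_n)$. Put
> $$\mathcal H_n=\{z:\langle\eta_n-\lambda_n\omega_n-v_n,z-v_n\rangle\le0\},$$
> $$u_{n+1}=\arg\min_{y\in\mathcal H_n}\{\lambda_nf(v_n,y)+\tfrac12\|\eta_n-y\|^2\}.$$
>
> **Step 3.** Put
> $$d_n=f(\eta_n,u_{n+1})-f(\eta_n,v_n)-f(v_n,u_{n+1}),\qquad D_n=\|\eta_n-v_n\|^2+\|u_{n+1}-v_n\|^2.$$
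> Set $\lambda_{n+1}=\min\{\lambda_n,\mu D_n/(2d_n)\}$ if $d_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise. Return to Step 1.

**Remark 1.** The subgradient in Step 2 is the one supplied by the optimality condition for $v_n$. This choice ensures $\mathcal C\subset\mathcal H_n$. It is left implicit in [1], where the inclusion is used in the proof.

The next two lemmas are essentially Lemmas 5 and 6 of [1]. We include their proofs for completeness.

**Lemma 5.** *Under* (f2), *$\{\lambda_n\}$ is nonincreasing and bounded below by $\lambda_*=\min\{\lambda_0,\mu/(2\max\{c_1,c_2\})\}$. The number $\nu$ of indices with $\lambda_{n+1}<\mu\lambda_n$ is at most $\log(\lambda_0/\lambda_*)/\log(1/\mu)$.*

**Proof.** Condition (f2) gives $d_n\le\max\{c_1,c_2\}D_n$, and the lower bound follows by induction. The last claim follows from $\lambda_*\le\mu^\nu\lambda_0$. $\square$

**Lemma 6.** *Under* (f1)–(f4), *every $y\in\mathcal C$ satisfies*
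$$\|u_{n+1}-y\|^2\le\|\eta_n-y\|^2-\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)D_n+2\lambda_nf(v_n,y).\tag{5}$$

**Proof.** Since $y\in\mathcal H_n$, the optimality of $u_{n+1}$ gives
$$\lambda_n[f(v_n,y)-f(v_n,u_{n+1})]\ge\langle\eta_n-u_{n+1},y-u_{n+1}\rangle.$$
Since $u_{n+1}\in\mathcal H_n$, the subgradient inequality for $\omega_n$ gives
$$\lambda_n[f(\eta_n,u_{n+1})-f(\eta_n,v_n)]\ge\langle\eta_n-v_n,u_{n+1}-v_n\rangle.$$
Adding these inequalities and expanding the inner products yields
$$2\lambda_nf(v_n,y)+2\lambda_nd_n\ge\|u_{n+1}-y\|^2-\|\eta_n-y\|^2+D_n.$$
Step 3 ensures $2d_n\le\mu D_n/\lambda_{n+1}$, which proves (5). $\square$

Let $G$ be the group of *symmetries* of the problem. These are the surjective linear isometries $g$ of $\mathcal H$ with $g(\mathcal C)=\mathcal C$ and $f(gx,gy)=f(x,y)$ for $x,y\in\mathcal C$.

**Theorem 1.** *Let $f$ satisfy* (f1)–(f4) *and let $S=EP(f,\mathcal C)\neq\emptyset$. For every run of Algorithm 1 there is $u^*\in S$ with the following properties.*

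*(i) $u_n\xrightarrow{S}u^*$, $\eta_n\xrightarrow{S}u^*$ and $v_n\xrightarrow{S}u^*$. In particular,* (1) *and* (2) *hold.*

*(ii) Suppose that $\|u_n\|\le R$ for all $n$, and let $K=S\cap B_R$. For every $\alpha>0$, the number of jumps of $\{u_n\}$ larger than $\alpha$ in $|\cdot|_K$ is at most*
$$\exp\Big(\frac{32\big((1+\nu)R^2+RE\big)}{\alpha}\Big).$$

*(iii) For every $h\in\mathcal H$, $\ \sup_{g\in G}|\langle g(u_n-u^*),h\rangle|\to0$.*

*(iv) If $\operatorname{span}(S-S)$ has finite codimension in $\operatorname{span}(\mathcal C-\mathcal C)$, then $u_n$, $\eta_n$ and $v_n$ converge to $u^*$ in norm.*

**Proof.** Let $p\in S$. If $\lambda_{n+1}\ge\mu\lambda_n$, then (4) and (5) give
$$\|u_{n+1}-p\|\le\|\eta_n-p\|\le\|u_n-p\|+\epsilon_n.\tag{6}$$
This covers all but $\nu$ indices. By Lemma 1, $\|u_n-p\|$ converges, and $\|\eta_n-p\|$ has the same limit. Since $\mu\lambda_n/\lambda_{n+1}\to\mu<1$, inequality (5) gives $D_n\to0$. Thus the three sequences are bounded, and
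$$\|u_n-\eta_n\|+\|\eta_n-v_n\|+\|u_{n+1}-\eta_n\|\to0.\tag{7}$$

For large $n$, (5) also gives $2\lambda_nf(v_n,y)\ge\|u_{n+1}-y\|^2-\|\eta_n-y\|^2$. By (7) and Lemma 5,
$$\liminf_{n\to\infty}\ \inf_{y\in Y}f(v_n,y)\ge0\quad\text{for every nonempty bounded }Y\subset\mathcal C.\tag{8}$$
It follows from (7), (8) and (f3) that every weak cluster point of $\{u_n\}$ lies in $S$. In particular, the set $K$ in (ii) is nonempty.

*Proof of (ii).* Apply Lemma 3 with $t_n=4R\epsilon_n$ when $\lambda_{n+1}\ge\mu\lambda_n$, and with $t_n=4R^2$ otherwise. The first choice is justified by (6), and the second by $\|u_{n+1}-p\|\le2R$. Then $\tau\le4RE+4\nu R^2$, which gives the bound.

*Proof of (i).* Take any $R\ge\sup_n\|u_n\|$. By (ii), $\{u_n\}$ is Cauchy in $|\cdot|_K$. Any two weak cluster points $a,b$ belong to $K$, so $\langle u_n,a-b\rangle$ converges, which forces $a=b$. Hence $u_n\rightharpoonup u^*$ for some $u^*\in K$. For $p\in K$,
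$$|\langle u_n-u^*,p\rangle|\le\sup_{m\ge n}|u_n-u_m|_K+|\langle u_n-u^*,u^*\rangle|.$$
The right side tends to zero and does not depend on $p$. Thus $u_n\xrightarrow{S}u^*$, and (7) transfers this to $\eta_n$ and $v_n$.

The points $q_n=P_S(u_n)$ form a bounded subset of $S$. The projection inequality therefore gives
$$\|q_n-u^*\|^2\le\langle u_n-u^*,q_n-u^*\rangle\to0.$$

*Proof of (iii).* Suppose that the claim fails for some $h$. By (7), there are $\delta>0$, $n_k\to\infty$ and $g_k\in G$ with $|\langle g_k(v_{n_k}-u^*),h\rangle|\ge\delta$. After passing to a subsequence, $g_kv_{n_k}\rightharpoonup a$ and $g_ku^*\rightharpoonup b$, with $a\ne b$.

The set $S$ is $G$-invariant and weakly closed, so $b\in S$. For $y\in\mathcal C$, we have $f(g_kv_{n_k},y)=f(v_{n_k},g_k^{-1}y)$, and the points $g_k^{-1}y\in\mathcal C$ are bounded. By (8) and (f3), $a\in S$.

Hence $g_k^{-1}a$ and $g_k^{-1}b$ stay in a bounded subset of $S$. Part (i) now gives
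$$\|a-b\|^2=\lim_k\langle v_{n_k}-u^*,\,g_k^{-1}a-g_k^{-1}b\rangle=0,$$
a contradiction.

*Proof of (iv).* Apply Lemma 4(i) to $\{v_n\}\subset\mathcal C$, and then use (7). $\square$

**Remark 2.** The mode of convergence in (i) is strictly stronger than (1). In $\ell^2$, let $S=\{x\le0:\|x\|\le1\}$. The standard basis satisfies $e_n\rightharpoonup0$ and $P_S(e_n)=0$, so it obeys (1), but it violates (2). This set has empty interior and spans $\ell^2$. By (iv), every run for every admissible problem with this solution set converges in norm.

## 4. Sharpness of the Convergence Theorem

We first show how to make Algorithm 1 follow a prescribed polygon.

**Definition 2.** Let $S$ be nonempty, closed and convex. A sequence $\{z_j\}_{j\ge0}$, with steps $h_j=z_{j+1}-z_j$, is an *$S$-polygon* if it converges weakly to a point of $S$ and, for every $j$,
$$\rho_j:=\inf\big\{\langle h_j,y-z_{j+1}\rangle:\ y\in S\cup\{z_i:i\ge j+2\}\big\}>0.\tag{9}$$

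This property is preserved when $S$ and the sequence are translated or dilated together.

**Lemma 7.** *Let $\{z_j\}$ be an $S$-polygon and let $\lambda,\beta>0$. There are positive integers $N_j$ and a convex $1$-Lipschitz function $\varphi\ge0$ on $\mathcal H$, with zero set $S$ and $\varphi(z_0)\le\beta$, such that*
$$-\frac{h_j}{\lambda N_j}\in\partial\varphi(x),\quad\forall x\in[z_j,z_{j+1}].\tag{10}$$
*If $\mathcal H$ is separable, $\varphi$ can be chosen so that all its subgradients lie in one norm-compact set.*

*Suppose also that $S$ and $\{z_j\}$ lie in $\mathcal C$. Then $f(x,y)=\varphi(y)-\varphi(x)$ satisfies* (f1)–(f4) *and $EP(f,\mathcal C)=S$. Algorithm 1 with $u_0=z_0$, $\lambda_0=\lambda$ and $\vartheta_n=0$ has constant stepsize, stays on the polygon, and visits all its vertices in order.*

**Proof.** By (9), $h_j\neq0$. Let $\Delta$ be the diameter of $\{z_j\}$. Write $w_j=1/(\lambda N_j)$ and $\gamma_j=w_j\|h_j\|^2$. Choose the integers $N_j$ successively, so large that $\gamma_0\le\beta/2$, $w_j\|h_j\|\le2^{-j}$, and
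$$w_j\|h_j\|\Delta\le\tfrac12\min\{\gamma_{j-1},\,w_{j-1}\rho_{j-1}\},\quad j\ge1.$$
Then $\gamma_j\le\gamma_{j-1}/2$. The positive numbers $b_j=\sum_{i\ge j}\gamma_i$ therefore satisfy $b_0\le\beta$ and $b_{j+1}\le2\gamma_{j+1}\le w_j\rho_j$.

Define the affine functions
$$\ell_j(y)=b_{j+1}-w_j\langle h_j,y-z_{j+1}\rangle.$$
We have $\ell_j(z_j)=b_j$ and $\ell_j(z_{j+1})=b_{j+1}$. By (9), $\ell_j\le0$ on $S$ and at each $z_i$ with $i\ge j+2$. For $i<j$,
$$\ell_j(z_i)\le b_j+w_j\|h_j\|\Delta\le b_{j-1}\le b_i.$$
Thus $\ell_j(z_i)\le b_i$ for all $i$ and $j$.

For each $x\notin S$, choose a continuous affine function $\ell^x$ with $\ell^x(x)>0$ and $\sup_S\ell^x<0$. Since $\{z_i\}$ converges weakly to a point of $S$, only finitely many values $\ell^x(z_i)$ are positive. After multiplication by a small positive number, $\ell^x$ is $1$-Lipschitz and satisfies $\ell^x(z_i)\le b_i$ for all $i$.

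Let $\varphi$ be the supremum of $0$, the functions $\ell_j$ and the functions $\ell^x$. It is convex and $1$-Lipschitz, its zero set is $S$, and $\varphi(z_i)=b_i$. By convexity, $\varphi\le\ell_j$ on $[z_j,z_{j+1}]$. Hence equality holds there, which proves (10).

If $\mathcal H$ is separable, countably many of the open sets $\{\ell^x>0\}$ cover $\mathcal H\setminus S$. Keep only these functions, and scale them so that their gradients tend to zero. The gradients of all the affine functions used then form a null sequence, whose closed convex hull is compact. Every subgradient of $\varphi$ lies in this hull, because $\varphi(y+h)-\varphi(y)$ is at most the support function of the hull at $h$.

Finally, let $f(x,y)=\varphi(y)-\varphi(x)$. Conditions (f1), (f2) and (f4) are immediate, and (f3) is the weak lower semicontinuity of $\varphi$. The solutions are the minimizers of $\varphi$ on $\mathcal C$, which form the set $S$. Also $d_n=0$, so $\lambda_n=\lambda$.

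Suppose that $u_n=z_j+(i/N_j)h_j$ with $0\le i<N_j$. By (10), the point $u_n+h_j/N_j$ minimizes $\lambda\varphi+\frac12\|\cdot-u_n\|^2$ over $\mathcal H$. It lies in $\mathcal C\subset\mathcal H_n$, so it equals both $v_n$ and $u_{n+1}$. $\square$

The next theorem says that any sequence permitted by Theorem 1(i) is reproduced by some run, up to translation, scaling and passage to a subsequence.

**Theorem 2.** *Let $S\subset\mathcal C$ be nonempty, closed and convex. Suppose that $y_k\in\mathcal C$ and $y_k\xrightarrow{S}y\in S$, but $y_k\not\to y$ in norm. Then $\mathcal C$ contains an $S$-polygon that does not converge in norm.*

*Moreover, for every $\lambda_0>0$ there are a bifunction satisfying* (f1)–(f4) *with $EP(f,\mathcal C)=S$, a run of Algorithm 1 with $\vartheta_n=0$ and weak limit $u^*$, a constant $c>0$, and subsequences such that*
$$\big\|(u_{n_l}-u^*)-c\,(y_{k_l}-y)\big\|\to0,\qquad\lim_l\|y_{k_l}-y\|>0.$$

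**Proof.** *Step 1: a model spiral.* Let $\{e_k\}_{k\ge1}$ be the standard basis of $\ell^2$. Divide the indices $j\ge0$ into consecutive blocks, with $2^k$ indices in block $k\ge1$. Put $\theta_k=\pi/2^{k+1}$ and $r_0=1/4$. If $j$ has position $i\in\{0,\dots,2^k-1\}$ in block $k$, define
$$\xi_j=r_j\big(\cos(i\theta_k)e_k+\sin(i\theta_k)e_{k+1}\big),\qquad r_{j+1}=r_j\cos^2\theta_k.$$
Since $\sum_k2^k\theta_k^2<\infty$, the radii decrease strictly to some $r_\infty>0$. Each $\xi_j$ has nonnegative coordinates and $\|\xi_j\|_1\le1/2$.

For this $j$, let $\theta=(i+1)\theta_k\in(0,\pi/2]$, and put
$$e=\cos\theta\,e_k+\sin\theta\,e_{k+1},\qquad e'=-\sin\theta\,e_k+\cos\theta\,e_{k+1}.$$
Then $\xi_{j+1}=r_{j+1}e$, and
$$a_j:=\xi_{j+1}-\xi_j=-\kappa_je+r_j\sin\theta_k\,e',\qquad\kappa_j=r_j\cos\theta_k(1-\cos\theta_k)>0.$$
Every $\xi\in\{0\}\cup\{\xi_m:m\ge j+2\}$ satisfies $\langle e',\xi\rangle\ge0$ and $\|\xi\|\le r_{j+2}$. Consequently,
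$$\langle a_j,\xi-\xi_{j+1}\rangle\ge\kappa_j(r_{j+1}-r_{j+2})=:\bar\rho_j>0.\tag{11}$$

*Step 2: transfer to $\mathcal C$.* After translating, dilating and passing to a subsequence, we may assume that $y=0$, $\|y_k\|\ge1$ and $\|y_k\|\to2$. Then $\hat y_k=y_k/\|y_k\|$ belongs to $\mathcal C$, and $\hat y_k\xrightarrow{S}0$.

Choose a decreasing sequence $\delta_k>0$ such that $\sum_k2^k\delta_k\le1/2$ and $\delta_k\le\bar\rho_j/10$ for every $j$ in block $k$. Passing to a further subsequence, we may assume that
$$|\langle\hat y_k,\hat y_l\rangle|\le\delta_l\quad(k<l),\qquad|\langle\hat y_k,s\rangle|\le\delta_k\quad(s\in S\cap B_1).$$
Define a linear map $U$ on finitely supported sequences by $Ue_k=\hat y_k$. If $a,b$ are finitely supported in $\{k,k+1,\dots\}$ and have $\ell^1$-norm at most $1$, then
$$|\langle Ua,Ub\rangle-\langle a,b\rangle|\le\delta_k,\qquad|\langle Ua,s\rangle|\le\delta_k\quad(s\in S\cap B_1).\tag{12}$$

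The set $S$ may be unbounded, so each step needs a correction. For $j$ in block $k$, put
$$s_j=P_S(-Ua_j/\delta_k),\qquad h_j=Ua_j+\delta_ks_j.$$
The projection inequality gives
$$\langle h_j,s-s_j\rangle\ge0,\quad\forall s\in S.\tag{13}$$
Taking $s=0$ yields $\delta_k\|s_j\|^2\le-\langle Ua_j,s_j\rangle$. If $\|s_j\|>1$, then $s_j/\|s_j\|\in S\cap B_1$, and (12) bounds the right side by $\delta_k\|s_j\|$, a contradiction. Hence $\|s_j\|\le1$.

Set $q_0=0$, $q_{j+1}=q_j+\delta_ks_j$ for $j$ in block $k$, and
$$z_j=U\xi_j+q_j,$$
so that $z_{j+1}-z_j=h_j$. Since $0\in S$ and $\sum_k2^k\delta_k\le1/2$, the points $q_j$ lie in $S\cap B_{1/2}$ and converge in norm to some $q\in S$. Each $z_j$ is a nonnegative combination of points of $\mathcal C\cap B_1$ with total weight at most $1$, so $z_j\in\mathcal C\cap B_1$. Also $z_j\rightharpoonup q$.

*Step 3: verification of (9).* Let $j$ lie in block $k$. Let $(\xi,q')$ be either $(0,s_j)$ or $(\xi_m,q_m)$ with $m\ge j+2$, and put $z=U\xi+q'\in B_1$. By (11) and (12),
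$$\begin{aligned}\langle h_j,z-z_{j+1}\rangle&=\langle Ua_j,U(\xi-\xi_{j+1})\rangle+\langle Ua_j,q'-q_{j+1}\rangle+\delta_k\langle s_j,z-z_{j+1}\rangle\\&\ge(\bar\rho_j-\delta_k)-2\delta_k-2\delta_k\ \ge\ \bar\rho_j/2.\end{aligned}$$
This covers the later vertices and the point $s_j$. By (13), it covers all of $S$. Thus $\{z_j\}$ is an $S$-polygon.

At the first index $j$ of block $k$,
$$z_j-q=r_j\hat y_k+(q_j-q)=\frac{r_\infty}{2}\,y_k+o(1)$$
in norm, so the polygon does not converge in norm. Undo the translation and dilation, and apply Lemma 7. The resulting run visits every $z_j$ and converges weakly by Theorem 1. Its limit is therefore the weak limit of the polygon, and the claim holds with $c=r_\infty/2$. $\square$

**Corollary 1.** *For a nonempty closed convex set $S\subset\mathcal C$, the following are equivalent.*

*(a) For every $f$ satisfying* (f1)–(f4) *with $EP(f,\mathcal C)=S$, every run of Algorithm 1 converges in norm.*

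*(b) Every sequence $\{y_k\}\subset\mathcal C$ with $y_k\xrightarrow{S}y\in S$ converges in norm.*

*If $S\cap\operatorname{int}\mathcal C\ne\emptyset$, they are also equivalent to:*

*(c) $\operatorname{span}(S-S)$ has finite codimension in $\mathcal H$.*

**Proof.** Theorem 1(i), applied to $\{v_n\}$, and (7) show that (b) implies (a). Theorem 2 gives the converse. The last assertion is Lemma 4. $\square$

We now show that the exponential in Theorem 1(ii) cannot be removed.

**Theorem 3.** *Let $\mathcal C=\mathcal H$ be infinite-dimensional, let $N\ge2$ be an integer, and put $\alpha=1/(5\log(N+1))$. There are a bifunction satisfying* (f1)–(f4) *with $\emptyset\ne S\subset B_1$, and a run of Algorithm 1 in $B_1$ with $E=\nu=0$, that makes $N-1=e^{1/(5\alpha)}-2$ jumps larger than $\alpha$ in $|\cdot|_S$.*

**Proof.** Put $\Lambda=(N+1)^2$, and consider the probability measure
$$d\sigma(\zeta)=\frac{e^{-\zeta}-e^{-\Lambda\zeta}}{\zeta\log\Lambda}\,d\zeta\quad\text{on }(0,\infty).$$
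Regard $L^2(\sigma;\mathbb C)$ as a real Hilbert space and embed it isometrically in $\mathcal H$. The functions $x(t):\zeta\mapsto e^{\mathrm it\zeta}$ form a continuously differentiable curve of constant speed on the unit sphere. Put $p_k=\mathrm i\,x(k)$ and $S=\operatorname{conv}\{p_0,\dots,p_N\}$.

Frullani's formula gives
$$\int e^{\mathrm id\zeta}\,d\sigma(\zeta)=\frac1{\log\Lambda}\log\frac{\Lambda-\mathrm id}{1-\mathrm id},\qquad d\in\mathbb R.$$
Write $\chi(d)=\arctan d-\arctan(d/\Lambda)$. Taking real and imaginary parts, we obtain
$$\langle x(t),x(s)\rangle=\frac{1}{2\log\Lambda}\log\frac{\Lambda^2+(s-t)^2}{1+(s-t)^2},\qquad\langle x(t),p_k\rangle=\frac{\chi(t-k)}{\log\Lambda}.$$
We have $\chi'(d)>0$ for $d^2<\Lambda$, and $\langle x'(t),x(t)\rangle=0$. Differentiating in $t$, we find $c>0$ such that, for $0\le t\le s\le N$ and $p\in S$,
$$\langle x'(t),p-x(t)\rangle\ge c,\qquad\langle x'(t),x(s)-x(t)\rangle\ge c(s-t).\tag{14}$$

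For an integer $M$, put $J=MN$ and $z_j=x(j/M)$ for $0\le j\le J$. As $M\to\infty$, we have $Mh_j-x'((j+1)/M)\to0$ uniformly in $j$. Also $\|p-x(t)\|\le2$ and $\|x(s)-x(t)\|\le\|x'(0)\|(s-t)$. Hence, for large $M$, (14) gives
$$\langle h_j,y-z_{j+1}\rangle>0\quad\text{for }j<J\text{ and }y\in S\cup\{z_{j+2},\dots,z_J\}.$$
These sets are compact, so the infima are positive. Taking $j=J-1$ shows that $z_J\notin S$.

Let $q=P_S(z_J)$, and continue the sequence by $z_{J+i}=q+2^{-i}(z_J-q)$. Each new vertex is a convex combination of $z_J$ and $q$ with weight at least $1/2$ on $q$. Thus (9) holds for $j<J$. For $j\ge J$, we have $h_j=q-z_{j+1}$, and the projection inequality gives $\rho_j\ge\|h_j\|^2/2$. So $\{z_j\}$ is an $S$-polygon in $B_1$.

By Lemma 7, a run with $\epsilon_n=0$ and constant stepsize stays in $B_1$ and visits $x(1),\dots,x(N)$ in order. Since $\Lambda\ge9$,
$$2\chi(1)-\chi(2)\ge\frac\pi2-\arctan2-\frac{8}{3\Lambda^3}>\frac25.$$
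For $1\le k\le N-1$, it follows that
$$\langle x(k+1)-x(k),\,p_k-p_{k-1}\rangle=\frac{2\chi(1)-\chi(2)}{\log\Lambda}>\alpha.\qquad\square$$

## 5. Application to Fixed Point Problems

A mapping $T:\mathcal H\to\mathcal H$ is a *$\kappa$-strict pseudo-contraction*, where $0\le\kappa<1$, if $F=I-T$ satisfies
$$2\langle Fx-Fy,x-y\rangle\ge(1-\kappa)\|Fx-Fy\|^2,\quad\forall x,y\in\mathcal H.$$
For $\mathcal C=\mathcal H$ and $f(x,y)=\langle Fx,y-x\rangle$, the solution set is $\operatorname{Fix}(T)$, and Algorithm 1 becomes
$$v_n=\eta_n-\lambda_nF\eta_n,\qquad u_{n+1}=\eta_n-\lambda_nFv_n.\tag{15}$$

**Corollary 2.** *(i) Let $T$ be a sequentially weakly continuous strict pseudo-contraction with $S=\operatorname{Fix}(T)\ne\emptyset$. Then all conclusions of Theorem 1 hold for* (15). *In particular, the convergence is in norm if $\operatorname{span}(S-S)$ has finite codimension.*

*(ii) Let $\mathcal H$ be separable, and let $S$ be nonempty, closed and convex, with $\operatorname{span}(S-S)$ of infinite codimension. Let $\lambda_0\le\min\{\mu,1/2\}$ and $\vartheta_n=0$. There is a sequentially weakly continuous, firmly nonexpansive $T$ with $\operatorname{Fix}(T)=S$ for which some run of* (15) *does not converge in norm.*

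**Proof.** (i) The operator $F$ is monotone and Lipschitz, which gives (f1), (f2) and (f4). If $z_n\rightharpoonup z$, monotonicity and weak continuity give
$$\langle Fz_n,y-z_n\rangle\le\langle Fz_n,y-z\rangle+\langle Fz,z-z_n\rangle\to\langle Fz,y-z\rangle.$$
This is (f3).

(ii) By Lemma 4(ii) and Theorem 2, there is an $S$-polygon with $z_j\rightharpoonup q$ and $r:=\limsup_j\|z_j-q\|>0$. Take $\varphi$ from the separable case of Lemma 7, with $\lambda=\lambda_0$ and $56\beta<r^2$. The mapping $T=\operatorname{prox}_\varphi$ is firmly nonexpansive, $\operatorname{Fix}(T)=S$, and $Fx\in\partial\varphi(Tx)$.

The range of $F$ is relatively compact. If $x_n\rightharpoonup x$ and $Fx_n\to g$ along a subsequence, the weak-to-norm closedness of the graph of $\partial\varphi$ gives $g\in\partial\varphi(x-g)$, so $g=Fx$. Hence $Fx_n\to Fx$ in norm, and $T$ is sequentially weakly continuous.

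Start (15) at $u_0=z_0$. Since $F$ is $1$-Lipschitz and $\lambda\le\mu$, the stepsize stays equal to $\lambda$. Firm nonexpansiveness of $F$, the identity $u_n-v_n=\lambda Fu_n$ and the bound $\lambda\le1/2$ give
$$\langle Fu_n,Fv_n\rangle\ge\|Fv_n\|^2,\qquad\lambda\|Fu_n\|\le(1-\lambda)\|Fu_n\|\le\|Fv_n\|.$$
The Moreau envelope $\Phi$ of $\varphi$ satisfies $\nabla\Phi=F$ and $0\le\Phi\le\varphi$. The descent lemma yields $\Phi(u_{n+1})\le\Phi(u_n)-\frac\lambda2\|Fv_n\|^2$. Thus $\sum_n\lambda\|Fv_n\|^2\le2\beta$.

Let $u(t)$ be the piecewise linear curve with $u(n\lambda)=u_n$. Let $x(t)$ traverse the polygon from $z_0$, with velocity $h_j/(\lambda N_j)$ on its $j$th edge. By (10), $-x'(t)\in\partial\varphi(x(t))$ and $\int_0^\infty\|x'\|^2\,dt\le\varphi(z_0)\le\beta$.

For $n\lambda<t<(n+1)\lambda$, we have $\|u(t)-Tv_n\|\le\lambda\|Fu_n\|+\|Fv_n\|\le2\|Fv_n\|$. Monotonicity of $\partial\varphi$ gives, for almost every such $t$,
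$$\frac12\frac{d}{dt}\|u-x\|^2=-\langle Fv_n+x',u-x\rangle\le-\langle Fv_n+x',u-Tv_n\rangle\le3\|Fv_n\|^2+\|x'\|^2.$$
Hence $\|u(t)-x(t)\|^2\le14\beta$ for all $t$.

If $u_n\to\bar u$ in norm, then $\limsup_j\|z_j-\bar u\|\le\sqrt{14\beta}$, and so $\|q-\bar u\|\le\sqrt{14\beta}$. This gives $r^2\le56\beta$, a contradiction. $\square$

## 6. Application to Variational Inequality Problems

For $F:\mathcal H\to\mathcal H$, let $S$ be the set of $u^*\in\mathcal C$ with $\langle Fu^*,y-u^*\rangle\ge0$ for all $y\in\mathcal C$. With $f(x,y)=\langle Fx,y-x\rangle$, we have $\omega_n=F\eta_n$, and Algorithm 1 becomes
$$v_n=P_{\mathcal C}(\eta_n-\lambda_nF\eta_n),\qquad u_{n+1}=P_{\mathcal H_n}(\eta_n-\lambda_nFv_n).\tag{16}$$

**Corollary 3.** *Suppose that $F$ is Lipschitz on $\mathcal H$, that $f$ is pseudomonotone on $\mathcal C$ and satisfies* (f3), *and that $S\neq\emptyset$. Then all conclusions of Theorem 1 hold for* (16).

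*If $\mathcal C=\mathcal H$ is separable and $S$ is a given nonempty closed convex set, then all runs for all such operators with solution set $S$ converge in norm if and only if $\operatorname{span}(S-S)$ has finite codimension.*

**Proof.** If $F$ is $L$-Lipschitz, (f2) holds with $c_1=c_2=L/2$, so Theorem 1 applies. For necessity, take $F=I-T$ from Corollary 2(ii). It satisfies the hypotheses by the proof of Corollary 2(i). $\square$

## 7. Examples

In each example, $f$ satisfies (f1)–(f4) and $S\neq\emptyset$.

**Example 1** (Finitely many aggregates). Let $\mathcal H=L^2(0,1)$ and $\mathcal C=\{x\ge0\}$. Suppose that $f(x,y)$ depends only on $(Ax,Ay)$, where $A:\mathcal H\to\mathbb R^m$ is bounded and linear. Nonnegative moment problems have this form; alternating projections for them are studied in [27]. *If some solution $\bar x$ is positive almost everywhere, then every run converges in norm.*

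To see this, note that the functions dominated in absolute value by a multiple of $\bar x$ form a dense subspace. This subspace contains a finite-dimensional $V$ with $A(V)=A(\mathcal H)$. Given $h\ge0$, choose $w\in V$ with $Aw=Ah$. For small $t>0$, the point $\bar x+t(h-w)$ is nonnegative and has the same image under $A$ as $\bar x$, so it is a solution. Thus $\operatorname{span}(S-S)+V=\mathcal H$, and Theorem 1(iv) applies. Here $\mathcal C$ has empty interior and is not boundedly compact.

**Example 2** (Translation invariance). Let $\mathcal H=\ell^2(\mathbb Z^d)$, and suppose that $G$ contains all translations. Taking $h=e_0$ in Theorem 1(iii) gives $\|u_n-u^*\|_\infty\to0$. By interpolation, $u_n\to u^*$ in $\ell^p$ for every $p>2$.

**Example 3** (A continuum of exchangeable agents). Let $\mathcal H=L^2(0,1)$, and suppose that $G$ contains composition with every measure-preserving automorphism. Put $w_n=u_n-u^*$. Taking $h=\mathbf 1_{(0,1/2)}$ in Theorem 1(iii) gives
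$$\delta_n:=\sup_{|\Omega|=1/2}\Big|\int_\Omega w_n\Big|\to0.$$
Let $m$ be a median of $w_n$. Choose $\Omega$ of measure $1/2$ with $w_n\ge m$ on $\Omega$ and $w_n\le m$ off $\Omega$. Then
$$\|w_n-m\|_1=\int_\Omega w_n-\int_{\Omega^c}w_n\le2\delta_n,\qquad|m|\le\Big|\int w_n\Big|+2\delta_n\le4\delta_n.$$
Hence $\|w_n\|_1\le6\delta_n$. By interpolation, $u_n\to u^*$ in $L^p$ for every $1\le p<2$.

**Discussion.** The gain over (1) depends on the size of $S$ and of $G$. If $S$ is finite-dimensional and $G$ is trivial, parts (i) and (iii) of Theorem 1 reduce to weak convergence, and Theorem 2 shows that nothing stronger follows from $\mathcal C$ and $S$ alone. Corollary 1 concerns all bifunctions with given $\mathcal C$ and $S$; a particular bifunction may give norm convergence for other reasons. We do not claim that the exponents in Examples 2 and 3, or the constant $32$ in Theorem 1(ii), are optimal.
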